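# A three-quarters law for rank aggregation with exponential forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a voting rule needs to follow a drifting stream of rankings of $n$ items. Unbalanced Borda keeps $n$ exponentially discounted counters and recovers from one adjacent swap in one half-life of the discount. General pairwise rules keep $\binom n2$ counters. We determine what is possible between these extremes when the drift is not a single swap.

A rule that keeps $d$ linear statistics of the discounted majority margins needs $\frac34\log_2(n^2/d)-O(1)$ half-lives to recover the modal ranking of an evolving Mallows model. We match this bound up to an additive constant whenever $d$ exceeds a constant multiple of $n$. In static terms, $\Theta(\varepsilon^{4/3}n^2)$ statistics are necessary and sufficient to return every ranking backed by a $(1-\varepsilon)$-supermajority, for $n^{-3/4}\le\varepsilon<1/2$. Among convex rules that treat the items symmetrically, none with subquadratic memory improves on unbalanced Borda.

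## 1 INTRODUCTION

A rank aggregation rule turns many rankings into one. When the rankings arrive as a stream whose distribution changes, the rule must keep a small summary and must forget old votes.

Irurozki, Perez, Lobo and Del Ser [1] do this by giving weight $\rho^t$ to the vote received $t$ steps ago. Their *unbalanced Borda* rule (uBorda) stores $n$ numbers. They prove that, after one adjacent swap in the modal ranking of a Mallows model, its expected scores are correctly ordered once more than one *half-life* $H=\log_\rho(1/2)$ has passed. They also extend the weighting to the C2 rules, which are the rules that depend only on the pairwise majority margins.

**Motivation.** The Borda scores are the row sums of the margin matrix, so uBorda is one linear compression of that matrix among many. Its guarantee covers an isolated swap. Could a better compression give the same guarantee after a large drift, or after many small ones? If not, how does the delay fall as memory grows?

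**Contributions.** We answer both questions for every fixed concentration parameter.

- We prove that $d$ counters force a delay of $H\left(\frac34\log_2(n^2/d)-O(1)\right)$. Hence recovery in $O(1)$ half-lives needs $\Omega(n^2)$ counters. For rules with convex decision regions, such as Borda and Kemeny, this holds for every $\rho$, both on average and with high probability. For arbitrary rules it holds on average when $\rho$ is close to $1$, even if every drift is an adjacent swap.
- We construct a convex rule that attains this delay up to $O(1)$ half-lives. With $O(n)$ counters it needs $\frac34\log_2 n+O(1)$ half-lives, whereas uBorda needs $\log_2 n+O(1)$.
- We determine the number of counters needed to respect supermajorities. We also show that uBorda is exactly optimal among neutral convex rules with fewer than $\binom{n-1}2$ counters.

**Related work.** Rules computed from a sum of feature vectors go back to the generalized scoring rules of [2]. Old votes act as contamination, which links our problem to robust aggregation. Breakdown functions for consensus rankings were introduced in [3]. The closest work is [4], which bounds them for rules computed from averaged features, in particular Borda and Copeland under Mallows noise. Robust estimation from the full sample is studied in [5]. In [6], a randomized linear sketch of near-linear size approximates the Kemeny objective, which does not require exact recovery. To our knowledge, no earlier work optimizes the delay or the breakdown point over all sketches of a given dimension.

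Our tools have known sources. The lower bound combines Littlewood's $4/3$ inequality [7] with the bound on total $\ell_p$ sensitivity that follows from Lewis's theorem [8, 9]. The construction uses Spencer's tournaments [10] and a Gaussian projection. It also uses products of random bipartite graphs, an idea from the sparse matrix sketches of [11]. Those graphs have logarithmic degree, and Lemma 9 gives the constant-degree version that a tight bound requires.

Section 2 fixes the model. Section 3 proves the lower bounds and Section 4 gives the construction. Section 5 treats supermajorities and neutrality, and Section 6 discusses the scope of the results.

## 2 PRELIMINARIES AND NOTATION

A ranking $\sigma\in S_n$ puts item $i$ in position $\sigma(i)$. Let $N=\binom n2$, and let $V$ be the space of real skew-symmetric $n\times n$ matrices. Inner products and $\ell_p$ norms on $V$ are taken over the $N$ entries above the diagonal. We encode $\sigma$ by
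$$v_\sigma(i,j)=\operatorname{sgn}(\sigma(j)-\sigma(i)).$$

The Mallows model $MM(\pi,\theta)$ gives $\sigma$ a probability proportional to $e^{-\theta K(\sigma,\pi)}$, where $K$ is Kendall's distance. We allow $\theta=\infty$, meaning $\sigma=\pi$.

Throughout, $\theta>0$ is fixed. The letters $c,C$ denote positive constants that depend only on $\theta$ and may change between occurrences, and we assume $n\ge C$.

Let $u_\pi=\mathbb E[v_\sigma]$ for $\sigma\sim MM(\pi,\theta)$, and let $q=e^{-\theta}$. Mallows [12] showed that if $\pi(j)-\pi(i)=k\ge1$, then $i$ precedes $j$ with probability $\frac{k+1}{1-q^{k+1}}-\frac{k}{1-q^k}$. Equivalently,
$$u_\pi(i,j)=h(k):=\varphi(k+1)-\varphi(k),\qquad \varphi(x)=x\coth(\theta x/2).$$
Since $\varphi$ is convex, $h(k)\ge h_1:=h(1)=\tanh(\theta/2)$. Put $g(k)=1-h(k)\ge0$. By telescoping, $\Gamma:=\sum_{k\ge1}g(k)=\varphi(1)-1$ is finite.

The $i$-th row sum of $u_\pi$ is $b_{\pi(i)}$, where $b_r=\sum_{k=1}^{n-r}h(k)-\sum_{k=1}^{r-1}h(k)$. Therefore
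$$2h_1\le b_r-b_{r+1}=h(r)+h(n-r)\le2. \tag{1}$$

Let $P=\operatorname{conv}\{u_\pi:\pi\in S_n\}$ and $\|f\|_P=\max_\pi\langle f,u_\pi\rangle$. Reversing $\pi$ negates $u_\pi$, so $P=-P$.

### 2.1 Modeling bounded memory: rules with $d$ counters

As in [1], a stream consists of independent rankings $\sigma_t\sim MM(\pi_t,\theta)$ for $t\ge0$, where $t=0$ is the most recent. For $\rho\in(0,1)$, the discounted margin matrix is
$$M=(1-\rho)\sum_{t\ge0}\rho^t v_{\sigma_t}.$$

A *rule with $d$ counters* consists of a linear map $L:V\to\mathbb R^d$ and an arbitrary decoder $\Psi:\mathbb R^d\to S_n\cup\{\bot\}$, where $\bot$ means no decision. The rule maintains $LM$ and outputs $\Psi(LM)$. Both maps may depend on $n$, $\theta$ and $\rho$. Since $\sum_jv_\sigma(i,j)=n+1-2\sigma(i)$, uBorda is a rule with $n$ counters.

A rule is *convex* if every region $\Psi^{-1}(\pi)$ is convex. This is a weak form of the consistency axiom [13]: merging two electorates that choose $\pi$ gives an electorate that chooses $\pi$. Borda and Kemeny, with $\bot$ on ties, are convex.

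A stream has *age* $m\ge1$ if $\pi_0=\dots=\pi_{m-1}$. Such a stream is *single-drift* if also $\pi_m=\pi_{m+1}=\cdots$. It is *gradual* if $K(\pi_t,\pi_{t+1})\le1$ for all $t$. With $\varepsilon=\rho^m=2^{-m/H}$, every stream of age $m$ satisfies
$$\mathbb E M=(1-\varepsilon)u_{\pi_0}+\varepsilon z\quad\text{for some } z\in P. \tag{2}$$
Following [1], the rule *returns $\pi_0$ on average* if $\Psi(L\,\mathbb EM)=\pi_0$.

## 3 LOWER BOUNDS FOR RULES WITH $d$ COUNTERS

In this section we find an adjacent swap whose effect on every linear combination of the counters is small compared with the effect of the past. We begin by showing that the past can move every counter substantially.

**Lemma 1.** *For every $f\in V$, we have $\|f\|_{4/3}\le C\|f\|_P$ and $\max_\sigma|\langle f,v_\sigma\rangle|\le C\|f\|_P$.*

*Proof.* Write $f(S,T)=\sum_{i\in S,j\in T}f_{ij}$. Let $\|f\|_\square$ be the maximum of $|f(S,T)|$ over disjoint sets $S,T$.

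Take disjoint nonempty $S,T$ of size at most $\lceil n/4\rceil$. The set $U$ of remaining items has size at least $n/3$. Draw $\pi$ by listing the three sets in the order $S,T,U$ or $U,S,T$, with equal probability, and ordering each set uniformly at random.

The mean of $u_\pi$ vanishes inside each set. On $S\times T$ it is a constant that is at least $h_1$. On each of $S\times U$ and $T\times U$ it is a constant of absolute value at most $\Gamma/|U|$. Indeed, the average of $u_\pi(i,\cdot)$ over $U$ is within $\Gamma/|U|$ of $1$ in the first order and of $-1$ in the second. Hence
$$h_1|f(S,T)|\le\|f\|_P+(6\Gamma/n)\|f\|_\square .$$
Any product of two disjoint sets splits into at most $16$ such products. For $n\ge C$ this gives $\|f\|_\square\le C\|f\|_P$.

Let $\beta=\max\{y^{\mathsf T}fy' : y,y'\in[-1,1]^n\}$. For arbitrary $S,T$, skew-symmetry gives
$$f(S,T)=f(S\setminus T,T)+f(S\cap T,T\setminus S).$$
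The maximum defining $\beta$ is attained at sign vectors, so $\beta\le8\|f\|_\square$. Littlewood's inequality [7] states that $(\sum_{i,j}|f_{ij}|^{4/3})^{3/4}\le\sqrt2\,\beta$ for every real matrix. This proves the first claim.

For the second claim, let $\{i_l,j_l\}_l$ be a matching. Set $y_{i_l}=\xi_l$ and $y'_{j_l}=\xi_l\operatorname{sgn}f_{i_lj_l}$ with independent uniform signs $\xi_l$, and set all other coordinates to zero. Taking expectations gives $\sum_l|f_{i_lj_l}|\le\beta$. The pairs whose positions in $\sigma$ differ by $k$ form a union of two matchings. Therefore
$$|\langle f,v_\sigma-u_\sigma\rangle|\le\sum_k 2\beta g(k)=2\Gamma\beta,$$
and the claim follows. ∎

The next lemma is known [8, 9]. We include a short proof.

**Lemma 2.** *Let $W\subseteq\mathbb R^N$ be a subspace of dimension at most $d$. There are numbers $s_e\ge0$ with $\sum_es_e\le d$ such that $|f_e|\le s_e^{3/4}\|f\|_{4/3}$ for all $f\in W$ and all coordinates $e$.*

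*Proof.* Let each $s_e$ be the least number satisfying its inequality, and discard the coordinates with $s_e=0$. Put $Q(f)=\sum_es_e^{-1/2}f_e^2$. Since $|f_e|^{2/3}\le s_e^{1/2}\|f\|_{4/3}^{2/3}$, we have $Q(f)\le\|f\|_{4/3}^2$ on $W$. If $(f^l)$ is a $Q$-orthonormal basis of $W$, then
$$s_e^{3/2}\le\max_{f\in W\setminus\{0\}}\frac{f_e^2}{Q(f)}=\sum_l(f^l_e)^2 .$$
Multiply by $s_e^{-1/2}$ and sum over $e$. ∎

For the rest of this section, fix a rule with $d$ counters and let $W\subseteq V$ be the row space of $L$.

**Lemma 3.** *Let $\eta=C(d/n^2)^{3/4}$ with $C$ large enough. There are rankings $\pi,\pi'$ with $K(\pi,\pi')=1$, and a coupling of $\sigma\sim MM(\pi,\theta)$ and $\sigma'\sim MM(\pi',\theta)$, such that*
$$\mathbb E|\langle f,v_\sigma-v_{\sigma'}\rangle|\le\eta\|f\|_P\qquad\text{for all }f\in W. \tag{3}$$

*Proof.* Given $\pi$, let $i,j$ be its first two items. Obtain $\pi'$ from $\pi$, and $\sigma'$ from $\sigma$, by exchanging the labels $i$ and $j$. Let $y_e=\mathbb E|v_\sigma(e)-v_{\sigma'}(e)|$.

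This quantity vanishes unless the pair $e$ meets $\{i,j\}$. For $l\notin\{i,j\}$,
$$y_{il}=y_{jl}\le\mathbb E[1-v_\sigma(i,l)]+\mathbb E[1-v_\sigma(j,l)]=g(\pi(l)-1)+g(\pi(l)-2).$$
Thus $\sum_ey_e\le2+4\Gamma$.

If $\pi$ is uniformly random, symmetry shows that each $y_e$ has mean at most $(2+4\Gamma)/N$. So some $\pi$ satisfies
$$\sum_es_e^{3/4}y_e\le\frac{2+4\Gamma}N\sum_es_e^{3/4}\le(2+4\Gamma)(d/N)^{3/4},$$
where the last step uses concavity and Lemma 2. The left side of (3) is at most $\sum_e|f_e|y_e\le\|f\|_{4/3}\sum_es_e^{3/4}y_e$. Lemma 1 completes the proof. ∎

### 3.1 Delay for returning $\pi_0$ on average

We now hide this swap behind a suitable past.

**Theorem 4.** *Suppose that one of the following holds.*

*(a) The rule is convex and returns $\pi_0$ on average on every single-drift stream of age $m$.*

*(b) The rule returns $\pi_0$ on average on every gradual stream of age $m$, and $1-\rho\le cn^{-4}$.*

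*Then $\rho^m<\eta$, and so*
$$m\ge H\left(\tfrac34\log_2\frac{n^2}d-C\right). \tag{4}$$

*Proof.* Suppose $\varepsilon=\rho^m\ge\eta$, and take $\pi,\pi'$ from Lemma 3. By (3), $\langle f,u_\pi-u_{\pi'}\rangle\le\eta\|f\|_P$ for all $f\in W$. By the separation theorem, $L(u_\pi-u_{\pi'})\in\eta L(P)$. Hence some $z\in\frac12P$ satisfies
$$L\big((1-\varepsilon)u_\pi-\varepsilon z\big)=L\big((1-\varepsilon)u_{\pi'}+\varepsilon z\big). \tag{5}$$

In case (a), the left side is a convex combination of expected counters of single-drift streams with $\pi_0=\pi$. It therefore decodes to $\pi$. In the same way the right side decodes to $\pi'$, a contradiction.

In case (b), we claim that every $z\in\frac12P$ equals $(1-\rho)\sum_t\rho^tu_{\alpha_t}$ for some sequence with $K(\alpha_t,\alpha_{t+1})\le1$ and any prescribed $\alpha_0$. Both sides of (5) are then expected counters of gradual streams, which is again a contradiction.

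To prove the claim, use Carathéodory's theorem to write $2z=\sum_\alpha\lambda_\alpha u_\alpha$ as a convex combination of at most $N+1$ terms. Let $t_0=\lceil H\rceil$. The weights $(1-\rho)\rho^t$ for $t<t_0$ sum to $\frac12+O(1-\rho)$. Split these times into consecutive intervals, one for each $\alpha$, of weight $\lambda_\alpha/2+O(1-\rho)$.

During the interval of $\alpha$, move towards $\alpha$ by adjacent swaps and stay there on arrival. At most $N+1$ steps of each interval are spent away from its target. Since $\rho^{t_0}\ge1/4$,
$$(1-\rho)\sum_{t<t_0}\rho^tu_{\alpha_t}=z-\rho^{t_0}z'\quad\text{with}\quad z'\in O\big(N^2(1-\rho)\big)P\subseteq\tfrac12P .$$
Repeat with $z'$ in place of $z$, and so on. The resulting series telescopes to $z$. ∎

### 3.2 Delay for returning $\pi_0$ with high probability

Theorem 4 concerns the expected counters. For convex rules, the same bound holds for the observed counters.

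**Theorem 5.** *There is $\delta_0>0$, depending only on $\theta$, with the following property for every $\rho$. If a convex rule returns $\pi_0$ with probability at least $1-\delta_0$ on every single-drift stream of age $m$, then (4) holds.*

*Proof.* Take $\pi,\pi'$ from Lemma 3. Their decision regions in $L(V)$ are nonempty, disjoint and convex. So there is $f\in W$ with $\|f\|_P=1$ such that $\langle f,M-M'\rangle\ge0$ whenever $LM$ decodes to $\pi$ and $LM'$ decodes to $\pi'$. Choose $\alpha$ with $\langle f,u_\alpha\rangle=1$.

Let one stream drift from the reverse of $\alpha$ to $\pi$, and let another drift from $\alpha$ to $\pi'$. Couple their old votes by reversal and their new votes as in Lemma 3. Their margin matrices are
$$M=(1-\varepsilon)Y-\varepsilon Z,\qquad M'=(1-\varepsilon)Y'+\varepsilon Z,$$
where $Y,Y',Z$ are weighted averages of the corresponding encoded votes.

The variable $\langle f,Z\rangle$ has mean $1$ and is at most $C$ by Lemma 1. So it is at least $1/2$ with probability at least $p_0=1/(2C)$.

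If this happens and both outputs are correct, then $\langle f,Y-Y'\rangle\ge\varepsilon$. By (3) and Markov's inequality, the latter event has probability at most $\eta/\varepsilon$. Thus $p_0\le2\delta_0+\eta/\varepsilon$. With $\delta_0=p_0/4$ we obtain $\varepsilon\le2\eta/p_0$. ∎

### 3.3 Tuning $\rho$ does not remove the loss

One might try to offset (4) by shortening the half-life. Sampling noise prevents this.

**Theorem 6.** *Let $\theta<\infty$ and $0<\delta\le1/n$. Suppose that a convex rule, with any value of $\rho$, returns $\pi_0$ with probability at least $1-\delta$ on every single-drift stream of age at least $m$. Then*
$$m\ge c\log(1/\delta)\,\big(\log(n^2/d)-C\big).$$

*Proof.* Put $\ell=\lceil H\rceil$ and $k=\lceil m/\ell\rceil$. Use the two streams from the previous proof at age $k\ell$, but make their new votes independent. Then
$$\langle f,M-M'\rangle=\sum_{j=0}^{k-1}\rho^{j\ell}X_j-2\rho^{k\ell}\langle f,Z\rangle,$$
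where
$$X_j=(1-\rho)\sum_{t=0}^{\ell-1}\rho^t\langle f,v_{\sigma_{j\ell+t}}-v_{\sigma'_{j\ell+t}}\rangle .$$

The $X_j$ are i.i.d., so $|X_0|=\max_j|X_j|$ with probability at least $1/k$. Exchanging the latest $\ell$ votes of the two streams negates $X_0$. Since $K(\pi,\pi')=1$, this exchange changes probabilities by a factor of at most $e^{2\theta\ell}$. So $X_0=-\max_j|X_j|$ with probability at least $e^{-2\theta\ell}/(2k)$.

On that event $\sum_j\rho^{j\ell}X_j\le0$, because $\rho^\ell\le1/2$. Independently, $\langle f,Z\rangle>0$ with probability at least $p_0$. When both events occur, one of the outputs is wrong. Hence
$$2\delta\ge p_0e^{-2\theta\ell}/(2k).$$

If $k\ge\delta^{-1/2}$, then $m\ge k\ge c\log^2(1/\delta)$, which suffices because $\delta\le1/n$. Otherwise the last display gives $H\ge c\log(1/\delta)$, and Theorem 5 completes the proof. ∎

For comparison, consider pairwise majority on the full matrix. If $\varepsilon\le h_1/4$, every off-diagonal entry of (2) has the correct sign and magnitude at least $h_1/2$. By Hoeffding's inequality, the choice $1-\rho=c/\log(n/\delta)$ gives delay $O(\log(n/\delta))$. For $\delta\le1/n$, compression therefore costs a factor of order at least $\log(n^2/d)$ in the number of samples.

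## 4 A MATCHING RULE

In this section we build $O(n^2/a^2)$ counters that separate any two rankings by a $ca^{-3/2}$ fraction of the counters' range. Here $a$ is an integer with $C\le a\le\sqrt n$.

There are three kinds of counters. Borda counters detect an item that moves far. Gaussian counters detect a large number of inversions. Signed $a\times a$ rectangles detect all remaining differences. We first choose the signs.

**Lemma 7.** *Let $A,B\subseteq[n]$ have size at most $a$. There are signs $\xi_{ij}\in\{\pm1\}$ such that, for an absolute constant $C_0$ and every $\sigma$,*
$$\Big|\sum_{i\in A,j\in B}\xi_{ij}v_\sigma(i,j)\Big|\le C_0a^{3/2}.$$

*Proof.* Spencer [10] proved that, for every $k$, some tournament on $k$ vertices has the following property. In every linear order, the numbers of forward and backward arcs differ by $O(k^{3/2})$. Take such a tournament on the union of disjoint copies of $A$ and $B$.

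The same bound holds for each induced subtournament. To see this, extend an order of its vertices in two ways: once by appending the other vertices, and once by prepending them in reverse. Averaging the two signed counts cancels every other arc. Subtracting the arcs inside $A$ and inside $B$, we see that the signed count of the arcs between them is $O(a^{3/2})$ in every order. Let $\xi$ record these arcs.

A ranking $\sigma$ orders the union, except for ties between two copies of one item. Averaging over two opposite ways of breaking these ties gives the required sum. ∎

**Lemma 8.** *There is a linear map $G:V\to\mathbb R^p$ with $p\le Cn^2/a^2$ such that, for all $\sigma,\pi,\pi'$,*
$$\|Gv_\sigma\|_2\le1,\qquad\|G(u_\pi-u_{\pi'})\|_2\ge\frac{\|u_\pi-u_{\pi'}\|_2}{a^{1/4}\,n}.$$

*Proof.* Let $\lambda=a^{1/4}$ and $p=\lceil48n\log n/\log a\rceil$. Then $p=O(n)$ if $a\ge n^{1/4}$, and $p=O(n\log n)$ otherwise. In both cases $p\le Cn^2/a^2$.

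Let $G$ be a standard Gaussian $p\times N$ matrix divided by $\sqrt{p\lambda N}$. By the Chernoff bound, for $a\ge e^8$, each of the events $\chi_p^2>p\lambda$ and $\chi^2_p<p/\lambda$ has probability at most
$$(e/\lambda)^{p/2}\le a^{-p/16}\le n^{-3n}.$$
A union bound over the $n!+n!^2$ required inequalities completes the proof. ∎

Next we place the rectangles. Given $R$ partitions of $[n]$, each $(r,r')\in[R]^2$ tiles $[n]^2$ by rectangles $A\times B$. Here $A$ is a class of partition $r$ and $B$ is a class of partition $r'$. Classes from different partitions are counted as distinct. For $F\subseteq[n]^2$, call a triple $(e,r,r')\in F\times[R]^2$ *isolated* if $e$ is the only element of $F$ in its rectangle of the tiling $(r,r')$.

**Lemma 9.** *Let $0<\gamma<1/2$, $R=\lceil10/\gamma\rceil$ and $\kappa=\lfloor na^{-5/4}\rfloor$, with $a$ sufficiently large in terms of $\gamma$. There are $R$ partitions of $[n]$, each into at most $3n/a$ classes of size at most $a$, with the following property. If $|F|<\gamma\kappa^2$ and every row and column of $F$ has at most $\gamma^2\kappa$ elements, then all but at most $7\gamma R^2|F|$ triples are isolated.*

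*Proof.* For each partition, give every item an independent uniform label among $\lceil n/a\rceil$ labels. We claim that, with positive probability,
$$\text{every $U$ with $|U|\le\kappa$ meets at least $(1-\gamma)R|U|$ classes.} \tag{6}$$

Let $|U|=k\le\kappa$ and $t=n/k\ge a^{5/4}$. Reveal the $Rk$ labels of $U$ one by one. Each repeats an earlier label of its partition with conditional probability at most $a/t\le t^{-1/5}$. So $U$ violates (6) with probability at most $2^{Rk}t^{-\gamma Rk/5}\le2^{Rk}t^{-2k}$.

There are at most $(et)^k$ sets of size $k$, and $\sum_{k\ge1}(e2^R/a)^k<1$ for large $a$. This proves the claim. Now split the classes into pieces of size at most $a$. This preserves (6) and leaves at most $3n/a$ classes in each partition.

Property (6) has two consequences.

(i) If $|U|\le\kappa$, then at most $2\gamma R|U|$ pairs $(i,r)\in U\times[R]$ have another element of $U$ in the class of $i$ in partition $r$. Indeed, a class containing $k\ge2$ elements of $U$ lowers the count in (6) by $k-1\ge k/2$.

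(ii) If $\mathcal T$ is a family of fewer than $\gamma R\kappa$ classes, then at most $|\mathcal T|/(\gamma R)$ items lie in $2\gamma R$ or more of its members. Indeed, a set $U$ of at most $\kappa$ such items meets at most $|\mathcal T|+(1-2\gamma)R|U|$ classes. So $\gamma R|U|\le|\mathcal T|$, which also excludes $|U|=\kappa$.

For a class $B$, let $U_B$ be the set of rows of $F\cap([n]\times B)$. Then $\sum_B|U_B|\le R|F|$. Call $B$ *heavy* if $|U_B|>\kappa$. A non-isolated triple with rectangle $A\times B$ falls into one of three cases.

*Case 1: $B$ is heavy.* There are at most $R|F|/\kappa<\gamma R\kappa$ heavy classes. By (ii), at most $|F|/(\gamma\kappa)$ columns lie in $2\gamma R$ or more heavy classes. These columns contain at most $\gamma|F|$ elements of $F$. So this case covers at most $3\gamma R^2|F|$ triples.

*Case 2: another element of $F$ in the row of $e$ has its column in $B$.* Applying (i) to each row of $F$ gives at most $2\gamma R^2|F|$ triples.

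*Case 3: neither holds, and $A$ contains a second element of $U_B$.* Now $e$ is determined by $B$ and its row. Applying (i) to each $U_B$ with $B$ not heavy gives at most $2\gamma R\sum_B|U_B|\le2\gamma R^2|F|$ triples. ∎

We now define the counters. Choose an integer $w\ge1$ with $\sum_{k>w}g(k)\le h_1/16$, and apply Lemma 9 with $\gamma=1/(126w)$. Let $Lx$ list the row sums of $x$, the vector $Gx$, and the signed sum of $x$ from Lemma 7 for every rectangle. This uses at most $C_1n^2/a^2$ counters, where $C_1$ depends only on $\theta$. The seminorm
$$\|x\|_L=\max\Big\{\frac1n\max_i\Big|\sum_jx_{ij}\Big|,\ \ \|Gx\|_2,\ \ \frac1{C_0a^{3/2}}\max_{A,B}\Big|\sum_{i\in A,j\in B}\xi^{A,B}_{ij}x_{ij}\Big|\Big\}$$
depends only on $Lx$. It is at most $1$ on every $v_\sigma$, and hence on $P$.

**Lemma 10.** *There is $c_0>0$, depending only on $\theta$, such that $\|u_\pi-u_{\pi'}\|_L\ge c_0a^{-3/2}$ for all $\pi\ne\pi'$.*

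*Proof.* Put $x=u_\pi-u_{\pi'}$ and suppose that $\|x\|_L<c_0a^{-3/2}$. Let $I$ be the set of ordered pairs on which $\pi$ and $\pi'$ disagree. On $I$ we have $|x_{ij}|\ge2h_1$. Let $S=\{i:\pi(i)\ne\pi'(i)\}$ and $D=\max_i|\pi(i)-\pi'(i)|$. Every item of $S$ is the first coordinate of a pair in $I$, so $|S|\le|I|$.

The row sums and (1) give $D\le c_0na^{-3/2}/(2h_1)$. Lemma 8 gives $\|x\|_2\le c_0na^{-5/4}\le2c_0\kappa$, and therefore $|I|\le2c_0^2\kappa^2/h_1^2$.

Form $F$ by adding to $I$ every ordered pair of distinct items that meets $S$ and whose positions differ by at most $w$ in $\pi$ or in $\pi'$. Then
$$|F|\le|I|+8w|S|\le9w|I|.$$
The two items of a pair in $I$ are less than $2D$ positions apart in $\pi$. So each row and column of $F$ has at most $4D+4w$ elements. Since $\kappa\ge\lfloor a^{3/4}\rfloor$, the set $F$ satisfies the hypotheses of Lemma 9 when $c_0$ is small and $a$ is large.

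If $(i,j)\notin F$ and $x_{ij}\ne0$, then the pair meets $S$ and has the same orientation in both rankings. Its position gaps $k,k'$ in the two rankings both exceed $w$, and $|x_{ij}|\le g(k)+g(k')$. Hence
$$\sum_{(i,j)\notin F}|x_{ij}|\le8|S|\sum_{k>w}g(k)\le h_1|I|/2. \tag{7}$$

At most $7\gamma R^2|F|\le R^2|I|/2$ triples are not isolated. So at least $R^2|I|/2$ rectangles meet $F$ in exactly one element, which belongs to $I$. Summing (7) over the $R^2$ tilings shows that, in one of these rectangles, the entries outside $F$ have total absolute value at most $h_1$.

The signed sum over that rectangle has absolute value at least $2h_1-h_1=h_1$. This is a contradiction if $c_0\le h_1/C_0$. ∎

**Theorem 11.** *For $Cn\le d\le N$ there is a convex rule with at most $d$ counters, independent of $\rho$, with the following property. If*
$$m\ge H\left(\tfrac34\log_2\frac{n^2}d+C\right),$$
*then the rule returns $\pi_0$ on average on every stream of age $m$. If also $1-\rho\le c(d/n^2)^{3/2}/\log(n/\delta)$, it returns $\pi_0$ with probability at least $1-\delta$.*

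*Proof.* Let $a$ be the larger of $\lceil n\sqrt{C_1/d}\,\rceil$ and the integer constant required above. Then $a\le\sqrt n$, there are at most $d$ counters, and
$$\zeta:=c_0a^{-3/2}\ge c(d/n^2)^{3/4}.$$
Output $\pi$ if $\|M-u_\pi\|_L<\zeta/2$, and output $\bot$ if there is no such $\pi$. These regions are convex, and they are disjoint by Lemma 10.

The hypothesis on $m$ gives $\varepsilon\le\zeta/8$. By (2), $\|\mathbb EM-u_{\pi_0}\|_L\le2\varepsilon\le\zeta/4$. This proves the first claim.

For the second claim we use Pinelis's inequality [14]. A sum of independent centered Euclidean vectors, with norms at most $r_t$, has norm at least $s$ with probability at most $2\exp(-s^2/(2\sum_tr_t^2))$. Apply it with $r_t=2(1-\rho)\rho^t$ to each of the at most $d$ quantities in the maximum defining $\|M-\mathbb EM\|_L$. We obtain
$$\Pr\big(\|M-\mathbb EM\|_L\ge\zeta/4\big)\le2d\exp\Big(-\frac{\zeta^2}{128(1-\rho)}\Big)\le\delta .\qquad∎$$

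## 5 CONSEQUENCES FOR VOTING RULES

We now consider arbitrary voter weights, as in the unbalanced voting of [1]. Let $M$ be the weighted average of the encoded votes. A rule *respects $(1-\varepsilon)$-supermajorities* if it outputs $\pi$ whenever the voters who submit $\pi$ hold at least a $1-\varepsilon$ fraction of the weight.

**Theorem 12.** *For $n^{-3/4}\le\varepsilon<1/2$, the least number of counters of a rule that respects $(1-\varepsilon)$-supermajorities is $\Theta(\varepsilon^{4/3}n^2)$. The constants are absolute, and the decoder is unrestricted.*

*Proof.* Take $\theta=\infty$, so that $u_\pi=v_\pi$ and $P$ is the set of all normalized margin matrices. If $\varepsilon\ge\eta$, then (5) gives two electorates with equal counters and different supermajority rankings. Hence $\varepsilon<\eta$, which is the lower bound.

For the upper bound, let $d=\lceil C\varepsilon^{4/3}n^2\rceil\ge Cn$. If $d>N$, store the whole matrix and use pairwise majority. Otherwise use the rule of Theorem 11. It is correct because $\|M-v_\pi\|_L\le2\varepsilon\le\zeta/4$. ∎

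Our construction treats the items asymmetrically, and the last result shows that this is necessary. A rule is *neutral* if relabeling the items in any weighted electorate relabels the output in the same way. Put
$$\Delta=\min_r(b_r-b_{r+1}),\qquad\Lambda=b_1-b_n,\qquad\varepsilon_B=\frac{\Delta}{\Delta+\Lambda}.$$
By (1), $c/n\le\varepsilon_B\le1/n$.

**Theorem 13.** *Let $\theta<\infty$. If $\rho^m<\varepsilon_B$, then uBorda returns $\pi_0$ on average on every stream of age $m$. If $\rho^m\ge\varepsilon_B$, then every neutral convex rule with $d<\binom{n-1}2$ counters fails to do so on some single-drift stream of age $m$.*

*Proof.* For items that are consecutive in $\pi_0$, the first row sum in (2) exceeds the second by at least $(1-\varepsilon)\Delta-\varepsilon\Lambda$. This is positive when $\varepsilon<\varepsilon_B$, which proves the first claim.

For the second claim, let $\Omega$ be the interior of $\operatorname{conv}\{v_\sigma\}$. It contains $P$, because the $v_\sigma$ span $V$ and every ranking has positive probability.

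Let $E$ be the set of directions $z\in V$ such that the output is constant on every segment in $\Omega$ parallel to $z$. This is a subspace, since a segment parallel to $z+z'$ can be followed inside $\Omega$ by short alternating steps in directions $z$ and $z'$. It contains $\ker L$, so $\dim E>n-1$. By neutrality, it is invariant under relabeling.

Under relabeling, $V$ is the sum of two non-isomorphic irreducible representations [15]. One has dimension $n-1$, and the other consists of the matrices with zero row sums. So $E$ contains the second, and the output on $\Omega$ depends only on the row sums.

Choose $\pi,\pi'$ that differ by a swap of items $i,j$ at adjacent positions attaining $\Delta$, with $\pi(i)<\pi(j)$. Let $\alpha$ rank $i$ first and $j$ last, and obtain $\alpha'$ by exchanging them. If $\varepsilon\ge\varepsilon_B$, then
$$z=\frac{(1-\varepsilon)\Delta}{\varepsilon\Lambda}\cdot\frac{u_\alpha-u_{\alpha'}}2\in P .$$
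The matrices $(1-\varepsilon)u_\pi-\varepsilon z$ and $(1-\varepsilon)u_{\pi'}+\varepsilon z$ have equal row sums, and so they receive the same output. As in Theorem 4(a), convexity implies that the rule fails on some single-drift stream. ∎

## 6 CONCLUSIONS

We have determined how far the half-life guarantee of [1] extends to general drifts among discounted C2 rules. With $d\ge Cn$ counters, the best delay is $\frac34\log_2(n^2/d)\pm O(1)$ half-lives. With linear memory, the delay of uBorda can be cut asymptotically by one quarter and no more. For convex rules, even this gain requires giving up neutrality.

The construction shows that the lower bound is sharp, but it is not a practical algorithm. Its constants are large, it uses $\theta$, and it decodes by exhaustive search. Its high-probability guarantee also needs a long half-life, so its advantage over uBorda is at equal $\rho$. The lower bounds concern fixed linear sketches of the margins with one discount factor. They do not cover windows, restarts or non-pairwise statistics.

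Two questions remain open. Can the optimal trade-off be attained with a polynomial-time decoder? Does the coefficient $3/4$ change when the sketch is random and only has to succeed on each fixed stream?
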